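# The Price of Efficient Online Prediction When There Is No Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakhlin and Sridharan showed how to predict labels online against a benchmark defined by evolving constraints, paying for efficiency through an integrality gap. We ask what remains to be paid when the benchmark can be optimized *exactly* in polynomial time. With two labels, nothing does. With $\kappa$ labels, and assuming one-way functions, we show that the best ratio between efficient regret and minimax regret is exactly $\kappa/2$. If the constraints are known in advance, it is $\Theta(\sqrt\kappa)$. Both upper bounds are unconditional and are attained by random playout. The second rests on a new inequality: the Rademacher complexity of any set of labelings is $O(\sqrt\kappa)$ times its minimax regret. This improves the known factor $\kappa$ and is tight. With polynomially many labels and evolving constraints, every efficient forecaster can have regret $0.99V$ on $V$ items, although the benchmark is exactly solvable and the minimax regret is $V^{1-\Omega(1)}$.

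## 1 Introduction

Picture a service that offers $\kappa$ products and must guess which one each new user will pick. It is judged against the best assignment of products that respects a list of constraints, and this list grows at random as users arrive. Rakhlin and Sridharan [RS15] gave a forecaster for this problem. It simulates the constraints still to come, attaches random signs to the future users, and asks for the maximum of a linear objective over the benchmark set. That maximum is usually hard to compute, so they replace it by the value of a Lasserre relaxation, and the integrality gap enters the regret bound.

Now suppose the service owns a perfect solver, so that the gap is one. Can it predict optimally? In other words, *is the integrality gap the only price of efficiency?*

For two labels it is. By Cover's argument [Cov65], uniformly random labels are the worst case, and random playout with an exact solver attains the minimax regret $\mathrm{Val}$ on every instance [CS11, RS16]. For $\kappa$ labels, [RS15] bound the regret by twice the expected Rademacher complexity, and bound $\mathrm{Val}$ from below by $1/\kappa$ times the same quantity. This leaves a factor of $2\kappa$, which could come from the analysis, from the algorithm, or from the problem.

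We show that a growing factor is inherent, and that its order depends on when the constraints arrive. The table gives the best ratio of regret to $\mathrm{Val}$ that polynomial-time forecasters can guarantee on exactly solvable problems.

| Constraints | Achievable | No smaller ratio is achievable, if one-way functions exist |
|---|---|---|
| evolving | $\kappa/2$ (Theorem 2) | $\kappa/2$ (Theorem 6) |
| known in advance | $O(\sqrt\kappa)$ (Theorem 5) | $\kappa/(2\sqrt{\kappa-1})$ (Theorem 7) |

In either setting, then, exact optimization yields optimal prediction only when $\kappa=2$.

The results also describe how efficient regret depends on $\mathrm{Val}$. For known constraints and $\mathrm{Val}=\delta V$, the best efficient guarantee has order $V\min\{1,\sqrt{\delta\log(1+\kappa\delta)}\}$. In particular, with polynomially many labels, minimax regret $V^{1-c}$ implies efficient regret $O(V^{1-c/2}\sqrt{\log V})$. For evolving constraints, minimax regret $V^{1-c}$ does not even imply sublinear efficient regret.

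The lower bounds must hide information from a forecaster who can maximize *every* linear objective over the benchmark. Our device is a *mask*: a public set of labelings that is cheap to compete with, yet outscores almost all of the hidden labelings on every objective. The few hidden labelings that beat it can be found by list decoding, so optimization is exact and efficient. But the solver finds a hidden labeling only when the objective already encodes it, which is too late for prediction. With two labels a useful mask cannot exist, because regret is determined by the average optimum. With more labels it can.

Several ingredients come from earlier work. Random playout and the relaxation framework are developed in [CS11, RSS12, RS15]; see [KK05] for a precursor and [VSGR26] for a recent treatment of learning with simulators. The tutorial [RS16] uses uniform playout for multiclass potentials that satisfy a stability condition, which the distance to a benchmark set can violate once $\kappa\ge3$. Rescaled one-hot playout appears in [BHSS23] for contextual bandits. Revealing a one-way chain in reverse order goes back to Blum [Blu94].

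The closest lower bounds are those of Hazan and Koren [HK16], for optimization oracles when the experts' future advice is not known, and of Wu [Wu26], for mistake bounds in realizable binary transductive learning. Neither concerns regret against static experts. The multiclass bounds of [DSBS15, HRSS24, AB26] are stated through combinatorial dimensions and are tight for worst-case side information, so they do not determine the regret for a given set of labelings. Instance-optimal online linear optimization is studied in [GSJ24], with preprocessing exponential in the dimension. To our knowledge, the factor $2\kappa$ had not been improved, and no lower bound above $1$ was known.

Section 2 fixes the setting. Sections 3 and 4 prove the two upper bounds, Section 5 gives examples, and Section 6 proves the lower bounds. Proofs of the lemmas are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_{1:t}=(a_1,\dots,a_t)$. The probability simplex on $[\kappa]$ is $\Delta$, its vertices are $e_1,\dots,e_\kappa$, and $d_H$ is Hamming distance. Logarithms are natural, and $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

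## 2 Setting

We use the protocol of [RS15]. In round $t\in[V]$, side information and new constraints, together denoted $\mathcal I_t$, are drawn from a known law $\mathbf p(\cdot\mid\mathcal I_{1:t-1})$. The forecaster and the adversary then simultaneously choose $\hat y_t$ and $y_t$ in $[\kappa]$. Both see $\mathcal I_{1:t}$ and all earlier moves.

The benchmark $F=F[\mathcal I_{1:V}]\subseteq[\kappa]^V$ consists of the labelings, from a base class, whose total constraint violation is at most $K$. We assume it is nonempty. As in [RS15], a constraint may involve any number of items. We say that the constraints are *known* if $F$ is not random.

For $Y\in\mathbb R^{V\times\kappa}$, let
$$h_F(Y)=\max_{f\in F}\sum_{t=1}^V Y_{t,f_t}.$$
We identify a label sequence $y$ with the matrix whose rows are $e_{y_t}$. Then
$$\mathbf{Reg}=h_F(y)-\sum_{t=1}^V\mathbf 1\{\hat y_t=y_t\},\qquad \mathrm{Val}=\inf_{\text{forecaster}}\ \sup_{\text{adversary}}\ \mathbb E[\mathbf{Reg}].$$

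**Definition 1.** A family of problems is *exactly solvable* if each member has a description of length $\mathrm{poly}(V)$ from which one can, in polynomial time, sample from the conditional laws $\mathbf p$ and evaluate $h_{F[\mathcal I_{1:V}]}(Y)$ for every $\mathcal I_{1:V}$ and every rational $Y$.

A forecaster is *efficient* if it is implemented by randomized circuits of polynomial size. The forecasters in our upper bounds are uniform algorithms. We treat drawing a uniform element of $[k]$ as an elementary step.

Let $u$ be uniform on $[\kappa]^V$, and let $\epsilon$ be a $V\times\kappa$ matrix of independent signs. Define
$$\mathrm{Unif}(F)=\mathbb E_u\,h_F(u)-V/\kappa,\qquad \mathrm{Rad}(F)=\mathbb E_\epsilon\,h_F(\epsilon).$$
Against uniform labels, every forecaster is right $V/\kappa$ times in expectation. The Rademacher playout of [RS15, Lemmas 1 and 2] evaluates $h_F$ at $\kappa$ points per round and has expected regret at most $2\,\mathbb E\,\mathrm{Rad}(F)$. Hence
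$$\mathbb E\,\mathrm{Unif}(F)\ \le\ \mathrm{Val}\ \le\ 2\,\mathbb E\,\mathrm{Rad}(F).\tag{1}$$

We use two standard facts [CL06]. First, the expected maximum of $N$ centered subgaussian variables with variance proxy $v$ is at most $\sqrt{2v\log N}$. Second, call a map from past labels to distributions $q_t\in\Delta$ a *strategy*, and call $\sum_t q_t(y_t)$ its *gain*. Exponential weights combines $N$ strategies into one whose gain over $T$ rounds is within $\sqrt{(T/2)\log N}$ of the best of them, on every sequence.

## 3 Relaxations Based on Uniform Labels

The forecaster of this section fills the future with uniformly random labels and weights them more heavily than the observed ones. Fix an integer $m\ge2$ with $m(m-1)\le\kappa$, and put
$$\lambda=\frac{\kappa}{m(m-1)},\qquad c=\frac{m-2}{m}-\frac\lambda\kappa .$$
The main case is $m=2$, where $\lambda=\kappa/2$.

> In round $t$, draw $\mathcal I_{t+1:V}$ from $\mathbf p$ given $\mathcal I_{1:t}$, and draw uniform labels $u_{t+1:V}$. For the resulting benchmark $F$, let
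> $$\Phi_t(z)=h_F\big(e_{y_1},\dots,e_{y_{t-1}},\,z,\,\lambda e_{u_{t+1}},\dots,\lambda e_{u_V}\big).$$
> Draw $\hat y_t$ from a distribution $q_t\in\Delta$ that minimizes $\max_{y}\{\Phi_t(e_y)-q_t(y)\}$.

This takes $\kappa$ evaluations of $h_F$ and a water-filling step. The analysis rests on a one-round inequality.

**Lemma 1.** *Let $\Phi(z)=\max_{(a,p)\in D}\{a+\langle p,z\rangle\}$ for a nonempty compact set $D\subset\mathbb R\times\Delta$. Then*
$$\min_{q\in\Delta}\max_{y\in[\kappa]}\{\Phi(e_y)-q(y)\}\ \le\ \frac1\kappa\sum_{k=1}^\kappa\Phi(\lambda e_k)+c .$$

**Theorem 2.** *For every problem and every adversary, the forecaster above satisfies*
$$\mathbb E[\mathbf{Reg}]\le\frac{\kappa}{m(m-1)}\,\mathrm{Val}+\frac{m-2}{m}\,V .$$
*In particular, $m=2$ gives $\mathbb E[\mathbf{Reg}]\le\frac\kappa2\,\mathrm{Val}$.*

*Proof.* Define
$$\mathbf{Rel}_t=\mathbb E_{\mathcal I_{t+1:V},\,u}\ h_F\big(e_{y_1},\dots,e_{y_t},\lambda e_{u_{t+1}},\dots,\lambda e_{u_V}\big)+c\,(V-t),$$
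where the future constraints are drawn given $\mathcal I_{1:t}$. Lemma 1 applies to $\Phi_t$ for each simulated future. The adversary chooses $y_t$ without seeing that simulation. Averaging over the simulation, and then over $\mathcal I_t$ and the past, gives
$$\mathbb E\,\mathbf{Rel}_t-\mathbb P(\hat y_t=y_t)\le\mathbb E\,\mathbf{Rel}_{t-1}.$$
Since $\mathbf{Rel}_V=h_F(y)$, summing over $t$ yields
$$\mathbb E[\mathbf{Reg}]\le\mathbf{Rel}_0=\lambda\,\mathbb E\,h_F(u)+cV=\lambda\,\mathbb E\,\mathrm{Unif}(F)+\frac{m-2}{m}V.$$
Now apply (1). ∎

For $\kappa=2$ this is Cover's result. The bound in terms of $\mathrm{Unif}$ also holds when $F$ is replaced by a compact set of row-stochastic matrices, such as a Lasserre relaxation. Theorem 6 will show that Theorem 2 is tight for every admissible $m$.

## 4 Rademacher-Based Relaxations for Known Constraints

When $F$ is fixed, the adversary can tailor the labels to it. This raises $\mathrm{Val}$ enough to bring the Rademacher playout within $O(\sqrt\kappa)$ of optimal. Throughout this section, $F$ is fixed and $R=\mathrm{Val}$.

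The first lemma says that uniform labels are as strong as random signs of size about $1/\sqrt\kappa$, up to an entropy term.

**Lemma 3.** *For every nonempty $N\subseteq[\kappa]^V$,*
$$\mathrm{Rad}(N)\le3\sqrt\kappa\,\big(\mathrm{Unif}(N)+\log|N|\big).$$

The second lemma bounds the entropy by using an optimal forecaster as a decoder.

**Lemma 4.** *Suppose $|F|\ge2$ and $8R\le s\le8\kappa R$. If the elements of $N\subseteq F$ have pairwise Hamming distances greater than $s$, then*
$$\log|N|\le6R\log(1+8\kappa R/s).$$

**Theorem 5.** *There is an absolute constant $C$ such that, for every $F\subseteq[\kappa]^V$,*
$$\mathrm{Rad}(F)\ \le\ C\sqrt{VR\log\Big(1+\frac{\kappa R}{V}\Big)}\ \le\ C\sqrt\kappa\,R .$$
*Thus, for known constraints, the Rademacher playout has expected regret at most $2C\sqrt\kappa\,\mathrm{Val}$.*

*Proof.* The second inequality is $\log(1+x)\le x$. The first is trivial if $|F|=1$, and it follows from $\mathrm{Rad}(F)\le V$ if $V<8R$. Otherwise, put
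$$s_0=\min\{V,8\kappa R\},\qquad s_j=2^{-j}s_0,\qquad H=R\log(1+8\kappa R/s_0)\ge R\log 2.$$
Let $J$ be the last index with $s_J\ge8R$. For $0\le j\le J$, let $N_j\subseteq F$ be a maximal set with pairwise distances greater than $s_j$. Every element of $F$ is within distance $s_j$ of $N_j$. Since $\log(1+2^jx)\le(j+1)\log(1+x)$ for $x\ge1$, Lemma 4 gives
$$\log|N_j|\le6(j+1)H.$$

If $d_H(f,f')\le s$, then $\sum_t(\epsilon_{t,f_t}-\epsilon_{t,f'_t})$ is a sum of at most $2s$ independent signs. Mapping each point to its nearest neighbor in the next coarser set therefore gives
$$\mathrm{Rad}(F)\le\mathrm{Rad}(N_J)+2s_J,\qquad \mathrm{Rad}(N_j)\le\mathrm{Rad}(N_{j-1})+\sqrt{4s_{j-1}\log|N_j|}.$$
We have $2s_J<32R=O(\sqrt{s_0H})$, and $\sum_j\sqrt{(j+1)2^{-j}}$ converges. Hence
$$\mathrm{Rad}(F)\le\mathrm{Rad}(N_0)+O\big(\sqrt{s_0H}\big).$$

If $s_0=V$, then $N_0$ is a single point and $\mathrm{Rad}(N_0)=0$. Also $s_0H\le8VR\log(1+\kappa R/V)$, which proves the claim.

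If $s_0=8\kappa R<V$, then $H=R\log2$. By (1), $\mathrm{Unif}(N_0)\le\mathrm{Unif}(F)\le R$, so Lemma 3 gives $\mathrm{Rad}(N_0)\le3\sqrt\kappa\,(R+6H)$. Thus $\mathrm{Rad}(F)=O(\sqrt\kappa R)$. This proves the claim, because $\log(1+\kappa R/V)\ge\kappa R/(2V)$ in this case. ∎

## 5 Examples

**Lists that arrive late.** For each $t<V$, let a hard constraint restrict item $t$ to an independent, uniformly random pair of labels, and let this constraint arrive in round $t+1$. Pin the last item to label $1$. Whatever the adversary does, the benchmark is right on item $t<V$ with probability $2/\kappa$. So
$$\mathrm{Val}=(V-1)/\kappa,\qquad \mathrm{Rad}(F)=(V-1)/2.$$
Theorem 5 therefore fails for evolving constraints, where the order $1/\kappa$ in the lower bound of [RS15] is correct. This problem is computationally easy, since uniform guessing is optimal. A version of it will serve as the mask in Theorem 6.

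**Cut constraints with many labels.** Let the base class contain all labelings, and let the constraints be $W_{ij}\mathbf 1\{f_i\ne f_j\}$ with $W_{ij}\ge0$, arriving according to any law. This is metric labeling with the uniform metric and no assignment costs. Here the loss is only logarithmic in $\kappa$.

Encode each label by $d=\lceil\log_2\kappa\rceil$ bits. The map that sends the code of $k$ to $\epsilon_{t,k}$ is $2$-Lipschitz. Maurer's inequality [Mau16] states that, for $\Lambda$-Lipschitz functions $\psi_t$ on $\mathbb R^d$ and independent signs $\sigma$,
$$\mathbb E\sup_v\sum_t\sigma_t\psi_t(v_t)\le\sqrt2\,\Lambda\ \mathbb E\sup_v\sum_{t,b}\sigma_{t,b}v_{t,b}.$$
Apply it conditionally on $\epsilon$, noting that $(\sigma_t\epsilon_{t,k})$ has the same law as $\epsilon$. Merging labels never increases the cut, so each bit of a member of $F$ defines a member of $F\cap\{1,2\}^V$. It follows that
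$$\mathrm{Rad}(F)\le2\sqrt2\,d\ \mathbb E_\sigma\max_{f\in F\cap\{1,2\}^V}\sum_t\sigma_t\mathbf 1\{f_t=1\}.$$
Averaged over $F$, the last expectation is at most the regret forced by labels uniform on $\{1,2\}$. Hence $\mathbb E\,\mathrm{Rad}(F)\le2\sqrt2\lceil\log_2\kappa\rceil\,\mathrm{Val}$.

## 6 Matching Lower Bounds

In this section we assume one-way functions secure against polynomial-size circuits. By [HILL99], there are then polynomial-time generators, of any polynomial stretch, whose output such circuits cannot distinguish from uniform with non-negligible advantage. Our families are indexed by the seed length $n$, with $n\le V\le n^{O(1)}$, and $o(1)$ refers to $n\to\infty$.

**Theorem 6.** *Fix $m\ge2$, and let $m\le\kappa\le n$, where $\kappa$ may depend on $n$. There is an exactly solvable family with evolving constraints such that*
$$\mathrm{Val}\le(1+o(1))\frac{m-1}{\kappa}V,$$
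*while every efficient forecaster has expected regret at least $(1-\frac1m-o(1))V$ on some label sequence.*

For fixed $\kappa$ and $m=2$, the ratio is at least $\kappa/2-o(1)$. More generally, substituting this bound on $\mathrm{Val}$ into Theorem 2 gives $(1-\frac1m+o(1))V$, so the two theorems meet whenever $m(m-1)\le\kappa$. Taking $\kappa=n$ and $m=101$ gives the last claim of the abstract.

**Theorem 7.** *Fix $\kappa\ge2$, $0<\beta<\frac12$ and $0<\delta<1-\frac1\kappa$ with*
$$\mathrm{kl}\big(\tfrac12+\beta,\tfrac12\big)<\mathrm{kl}\big(\tfrac1\kappa+\delta,\tfrac1\kappa\big).\tag{2}$$
*There is an exactly solvable family with known constraints such that $\mathrm{Val}\le(\delta+o(1))V$, while every efficient forecaster has expected regret at least $(\beta-o(1))V$ on some label sequence.*

As $\beta,\delta\to0$, the two sides of (2) are asymptotic to $2\beta^2$ and $\kappa^2\delta^2/(2(\kappa-1))$. So $\beta/\delta$ can approach $\kappa/(2\sqrt{\kappa-1})$, which exceeds $1$ for every $\kappa\ge3$.

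In general, the left side of (2) is at most $4\beta^2$ and the right side is at least $\frac\delta2\log(1+\kappa\delta)$. So every
$$\beta<\min\Big\{\tfrac12,\ \sqrt{\delta\log(1+\kappa\delta)/8}\Big\}$$
is allowed. For every $\kappa$ and $\delta$, this matches the smaller of $V$ and the bound of Theorem 5, up to an absolute constant.

Both theorems come from one construction, assembled from cells of $\ell$ consecutive items. A *frame* $P$ is a sequence of $\ell$ injections $P^i:[m]\to[\kappa]$. It turns a word $r\in[m]^\ell$ into the labels $P[r]=(P^i(r_i))_{i\le\ell}$.

**Definition 2.** A *$(\beta,\delta)$-gadget* consists of integers $\ell,L\ge1$ and a prime $Q$, all at most $n^{O(1)}$; a frame $P_a$ for each $a\in\mathbb F_Q$; a set $Z\subseteq[m]^\ell$; and a random nonempty set $M\subseteq[\kappa]^\ell$, the *mask*. Writing $W_a=\{P_a[z]:z\in Z\}$, we require:

- **(G1)** Each $r\in[m]^\ell$ agrees with some word $z(r)\in Z$ in at least $(\frac1m+\beta)\ell$ positions.
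- **(G2)** For every realization of $M$ and every $Y\in\mathbb R^{\ell\times\kappa}$, at most $L$ values of $a$ have $h_{W_a}(Y)>h_M(Y)$.
- **(G3)** Some $\ell$-round strategy, depending only on the law of $M$, has gain $g(y)$ with $\mathbb E_M\,(h_M(y)-g(y))_+\le\delta\ell$ for all $y\in[\kappa]^\ell$.
- **(G4)** From a polynomial-size description, one can sample a description of $M$ and compute $z(\cdot)$, $h_M$ and $h_{W_a}$ in polynomial time.

**Proposition 8.** *A $(\beta,\delta)$-gadget for each large $n$ yields an exactly solvable family with*
$$\mathrm{Val}\le\Big(\delta+O\big(\ell^{-1/2}+n^{-2}+\sqrt{nL/Q}\,\big)\Big)V,$$
*on which every efficient forecaster has expected regret at least $(\beta-o(1))V$ for some label sequence. If $M$ is deterministic, the constraints are known.*

*Proof.* Let $B=n^2$, $T=\lceil\sqrt{nQL}\,\rceil$ and $V=BQ\ell$. Divide the rounds into $B$ consecutive blocks, and divide block $i$ into cells $(i,x)$, $x\in\mathbb F_Q$. Identify a seed $w\in\{0,1\}^n$ with the polynomial over $\mathbb F_Q$, of degree less than $n$, whose coefficients are its bits. Let
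$$G:\{0,1\}^n\to\{0,1\}^n\times([m]^\ell)^{\mathbb F_Q}$$
be a pseudorandom generator. Symbols in $[m]$ are obtained by reducing $n$-bit chunks of output modulo $m$.

Given $b\in\{0,\dots,B\}$ and a seed $w$, set $w_b=w$ and
$$(w_i,r_i)=G(w_{i+1}),\qquad i=b-1,\dots,0.\tag{3}$$
Let $F_{b,w}$ be the set of labelings such that:

1. for $i<b$, cell $(i,x)$ carries a word of $M$ or the *special word* $P_{w_i(x)}[z(r_{i,x})]$;
2. cell $(b,x)$ carries a word of $M\cup W_{w(x)}$;
3. in each block $i>b$, all but at most $T$ cells carry words of $M$.

For $b=0$ only the third condition applies. The benchmark is $F=\bigcup_{b,w}F_{b,w}$. Formally, the base class is $[\kappa]^V$, the budget is $K=0$, and there is one constraint, $\mathbf 1\{f\notin F\}$. It is specified by $M$ and arrives in round $V$.

*The problem is exactly solvable.* For given $(b,w)$, the value $h_{F_{b,w}}(Y)$ is computed cell by cell. In each block after $b$, we free the $T$ cells that gain most from being unrestricted. It remains to find a short list of pairs $(b,w)$ containing an optimal one.

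Let $Y_{b,x}$ be the part of $Y$ in cell $(b,x)$, and compute
$$S_b=\{(x,a)\in\mathbb F_Q^2:\ h_{W_a}(Y_{b,x})>h_M(Y_{b,x})\}.$$
By (G2), $|S_b|\le QL$. Among the pairs with $h_{F_{b,w}}(Y)=h_F(Y)$, take one with $b$ smallest, and suppose $b\ge1$. We claim that the graph of $w$ contains more than $T$ points of $S_b$.

Take a maximizer $f\in F_{b,w}$. In each cell $(b,x)$ with $(x,w(x))\notin S_b$, replace its word by the best word of $M$. The result is still a maximizer in $F_{b,w}$. If the claim fails, block $b$ now satisfies condition 3. The special word of cell $(b-1,x)$ lies in $W_{w_{b-1}(x)}$, and the chain (3) started from $w_{b-1}$ produces the same earlier special words. So the maximizer lies in $F_{b-1,w_{b-1}}$, contradicting the choice of $b$.

Given $N$ distinct points of $\mathbb F_Q^2$, the algorithm of Guruswami and Sudan [GS99] lists, in time polynomial in $N$ and $Q$, all polynomials of degree at most $k$ that pass through more than $\sqrt{kN}$ of them. Apply it to each $S_b$ with $k=n-1$, and keep the polynomials with coefficients in $\{0,1\}$. Maximizing over these candidates and over $b=0$ gives $h_F(Y)$.

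*The minimax regret is small.* Define a strategy $A_{b,w}$ as follows. In each cell before block $b$, it runs exponential weights over the strategy of (G3) and the special word. In every other cell, it runs the strategy of (G3). Put
$$D=\sum_{i,x}\big(h_M(y_{i,x})-g(y_{i,x})\big)_+ .$$
For every $y$ and $M$,
$$h_{F_{b,w}}(y)\le\mathrm{gain}(A_{b,w})+D+BQ\sqrt\ell+Q\ell+BT\ell .$$
The last three terms pay for exponential weights, for block $b$, and for the unrestricted cells.

Combining all the strategies $A_{b,w}$ by exponential weights costs a further $O(\sqrt{nV})$. Against this forecaster, $y_{1:V-1}$ is independent of $M$, and changing $y_V$ changes $D$ by at most $2$. So (G3) gives $\mathbb E D\le\delta V+2$, and the bound on $\mathrm{Val}$ follows.

*Efficient forecasters fail.* Draw $w_{B+1}$ uniformly, run (3) downward from it, and give cell $(i,x)$ the labels $P_{w_i(x)}[r_{i,x}]$. The labeling with $P_{w_i(x)}[z(r_{i,x})]$ in every cell belongs to $F_{B,w_B}$, for every $M$. By (G1), $h_F(y)\ge(\frac1m+\beta)V$.

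Fix a block $i$. A hybrid argument over the at most $B$ applications of $G$ shows that $(w_i,r_i)$ is computationally indistinguishable from uniform. Consider the following test on a pair $(w,r)$. It treats the pair as $(w_i,r_i)$, computes the labels of blocks $1,\dots,i$, and runs the forecaster on them, sampling $M$ itself if needed. It accepts if the prediction in a random round of block $i$ is correct.

Suppose $(w,r)$ is uniform. The earlier blocks depend only on $w$. Given $w$ and the past, each label of block $i$ is uniform on $m$ distinct values, so the test accepts with probability at most $1/m$.

Hence the forecaster's expected accuracy on the actual labels is at most $1/m+o(1)$ in every block. Its expected regret is at least $(\beta-o(1))V$ on average over $w_{B+1}$, and therefore for some fixed seed. ∎

It remains to supply the gadgets.

**Lemma 9.** *Under the conditions of Theorem 6, there is a $\big(1-\frac1m,\ (1+o(1))\frac{m-1}{\kappa}\big)$-gadget with $\ell=n^3$ and $Q\ge n^5L$.*

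**Lemma 10.** *Under the conditions of Theorem 7, there is a $(\beta,\delta+o(1))$-gadget with $m=2$, a deterministic mask, $\ell=\Theta(\log n)$, $L=O(\log^2n)$ and $Q\ge n^2$.*

*Proof of Theorems 6 and 7.* Apply Proposition 8. Its error term is $O(n^{-3/2})=o(1/\kappa)$ for the gadget of Lemma 9, and $o(1)$ for the gadget of Lemma 10. ∎

We close with three remarks. First, the cryptographic assumption can be dropped in the black-box model. A uniformly random function $G$ is pseudorandom against algorithms that query it polynomially often, and our solver makes only polynomially many queries to $G$. So the same lower bounds hold for forecasters with unlimited computation that access the benchmark only through polynomially many evaluations of $h_F$.

Second, Theorem 5 is tight unconditionally, already for the mask of Lemma 10. Its minimax regret is at most $(\delta+o(1))\ell$. The labels $P_a[r]$, with $r$ uniform, force regret $\beta\ell$ against $W_a$, so $\mathrm{Rad}(W_a)\ge\beta\ell/2$ by (1). Averaging over $a$ and using (G2) gives $\mathrm{Rad}(M)\ge\beta\ell/2-2\ell L/Q$.

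Third, two questions remain open. We have not determined the constant in front of $\sqrt\kappa$. Our hard instances also use a global constraint, and we do not know the price of efficiency when the base class is $[\kappa]^V$ and all constraints have bounded arity.

## References

- [AB26] S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- [BHSS23] K. Banihashem, M. Hajiaghayi, S. Shin, and M. Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. *NeurIPS*, 2023.
- [Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
- [Cha05] S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.
- [CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [Cov65] T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
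- [CS11] N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.
- [DSBS15] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- [GS99] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory*, 1999.
- [GSJ24] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- [HK16] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- [HRSS24] S. Hanneke, V. Raman, A. Shaeiri, and U. Subedi. Multiclass transductive online learning. arXiv:2411.01634, 2024.
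- [HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- [KK05] S. Kakade and A. Kalai. From batch to transductive online learning. *NIPS*, 2005.
- [Mau16] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- [RS15] A. Rakhlin and K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. arXiv:1503.01212, 2015.
- [RS16] A. Rakhlin and K. Sridharan. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.
- [RSS12] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.
- [VSGR26] S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin. Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576, 2026.
- [Wu26] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
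- [YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Proofs

**Proof of Lemma 1.** Let $d_y=\Phi(e_y)-\Phi(0)\in[0,1]$ and $S=\sum_yd_y$. If $(a,p)$ attains the maximum at $z=0$, then $d_y\ge p_y$, so $S\ge1$. Put
$$\theta(s)=\frac{s-1}{m(m-1)}+\frac{m-2}{m}.$$
Since $\Phi$ is convex and $\lambda\ge1$, we have $\Phi(\lambda e_k)\ge\Phi(0)+\lambda d_k$. The right side of the lemma is therefore at least $\Phi(0)+\theta(S)$.

It suffices to show that $\sum_y(d_y-\theta(S))_+\le1$, since then some $q\in\Delta$ has $q(y)\ge d_y-\theta(S)$ for all $y$. Suppose that exactly $j\ge1$ terms of this sum are positive, and let $s=\min\{S,j\}\in[1,j]$. As $\theta$ is increasing, the sum is at most $s-j\theta(s)$.

The function $s\mapsto1-s+j\theta(s)$ is affine. Its values at $s=1$ and $s=j$ are
$$\frac{j(m-2)}{m}\qquad\text{and}\qquad\frac{(j-m)(j-m+1)}{m(m-1)} .$$
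Both are nonnegative, the second because $j$ and $m$ are integers. Hence $s-j\theta(s)\le1$. ∎

**Proof of Lemma 3.** We use Lindeberg replacement in a soft maximum, as in [Cha05]. Here each replacement goes in the right direction, so no error accumulates. Let $\sigma=1/(3\sqrt\kappa)$ and
$$\Psi(Y)=\log\sum_{f\in N}\exp\Big(\sum_tY_{t,f_t}\Big),$$
so that $h_N\le\Psi\le h_N+\log|N|$. As a function of one row $z$, with the other rows fixed, $\Psi$ is a constant plus $\varphi(z)=\log\sum_kp_k\exp(z_k)$ for some $p\in\Delta$. Let $v=\sum_kp_k(1-p_k)$. We claim that
$$\mathbb E\,\varphi(\sigma\epsilon_t)\ \le\ \frac{v}{6\kappa}\ \le\ \mathbb E\,\varphi(e_{u_t})-\frac1\kappa.\tag{4}$$

For the first inequality, let $\chi(s)=\varphi(s\epsilon_t)$. Then $\chi(0)=0$ and $\mathbb E\chi'(0)=0$. Also $\chi''(s)$ is the variance of $\epsilon_{t,k}$ under a distribution on $k$ with weights at most $\exp(2s)\,p_k$. So, for $0\le s\le\sigma<1/4$,
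$$\mathbb E\chi''(s)\le\frac{\exp(4s)}{2}\sum_{j,k}p_jp_k\,\mathbb E(\epsilon_{t,j}-\epsilon_{t,k})^2=\exp(4s)\,v\le3v .$$
Thus $\mathbb E\chi(\sigma)\le3\sigma^2v/2=v/(6\kappa)$.

The right side of (4) equals $\frac1\kappa\sum_k\psi(p_k)$, where $\psi(x)=\log(1+(\mathrm e-1)x)-x$. This function vanishes at $0$ and $1$, and $\psi''\le-(1-1/\mathrm e)^2\le-1/3$ on $[0,1]$. Hence $\psi(x)\ge x(1-x)/6$, which proves (4).

Replacing the rows one at a time gives
$$\sigma\,\mathrm{Rad}(N)\le\mathbb E\Psi(\sigma\epsilon)\le\mathbb E\Psi(u)-V/\kappa\le\mathrm{Unif}(N)+\log|N|.\qquad∎$$

**Proof of Lemma 4.** This is a Fano-type argument in the style of [YB99]. First note that $R\ge1/2$, because the adversary can play one of two distinct members of $F$, chosen at random.

Fix an optimal forecaster, and let $\theta=4R/s\le1/2$. Let $\pi_k=\theta e_k+(1-\theta)\mathbf 1/\kappa\in\Delta$. For $j\ne k$,
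$$\mathrm{KL}(\pi_j\|\pi_k)=\theta\log\Big(1+\frac{\theta\kappa}{1-\theta}\Big)\le\theta\log(1+8\kappa R/s).$$

For $f\in N$, let $\mathbb P_f$ be the law of $(\hat y,y)$ when the labels are drawn independently as $y_t\sim\pi_{f_t}$. The expected regret against $f$ is then $\theta\,\mathbb E_f\,d_H(\hat y,f)$, so
$$\mathbb E_f\,d_H(\hat y,f)\le R/\theta=s/4.$$
By Markov's inequality, the event $E_f=\{d_H(\hat y,f)\le s/2\}$ has $\mathbb P_f(E_f)\ge1/2$.

Let $\mathbb P_0$ be the law of $(\hat y,y)$ when, after each prediction, the label is drawn as $y_t\sim\pi_{\hat y_t}$. By the chain rule,
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_0)=\mathbb E_f\sum_t\mathrm{KL}(\pi_{f_t}\|\pi_{\hat y_t})\le R\log(1+8\kappa R/s).$$

The events $E_f$ are disjoint, so some $f$ has $\mathbb P_0(E_f)\le1/|N|$. For this $f$, data processing gives $\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\ge\frac12\log|N|-\log2$. Finally, $\log2\le2R\log(1+8\kappa R/s)$, since $R\ge1/2$ and $s\le8\kappa R$. Combining the last three bounds proves the lemma. ∎

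Both gadgets use the following form of the ε-net argument [HW87]. Let $A$ be a finite set with $|A|\ge2$. A *threshold set* is a subset of $A^\ell$ of the form $\{\omega:\sum_i\phi_i(\omega_i)>\tau\}$, for real functions $\phi_i$ and a real number $\tau$. Measures refer to the uniform distribution on $A^\ell$.

**Lemma 11.** *Let $L=4\ell^2|A|^2$, and let $Q,s$ be positive integers. Each of the following statements fails with probability at most $\exp(-L/2)$.*

*(a) A sample of $LQs$ independent uniform points meets every threshold set of measure at least $1/(Qs)$.*

*(b) Take $Q$ independent random sets, each consisting of $s$ uniform but possibly dependent points. Every threshold set of measure less than $1/(Qs)$ meets fewer than $L$ of them.*

*Proof.* Threshold sets are traces of halfspaces of $\mathbb R^{\ell|A|}$, which have VC dimension $\ell|A|+1$. By Sauer's lemma, there are at most $(|A|^\ell+1)^{\ell|A|+1}\le\exp(L/2)$ of them. A fixed set violates (a) with probability at most $\exp(-L)$. It violates (b) with probability at most $\binom QLQ^{-L}\le1/L!\le\exp(-L)$. Take a union bound. ∎

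**Proof of Lemma 9.** Let $A$ be the set of injections $[m]\to[\kappa]$, so that frames are points of $A^\ell$ and $|A|\le n^m$. Take $\ell=n^3$, $L$ as in Lemma 11, a prime $Q\in[n^5L,2n^5L]$, and $Z=[m]^\ell$. Then (G1) holds with $z(r)=r$.

Apply Lemma 11 with $s=1$. Fix frames $P'_1,\dots,P'_N$ satisfying (a), where $N=LQ$, and frames $(P_a)_{a\in\mathbb F_Q}$ satisfying (b). Let $\xi=(\xi_1,\dots,\xi_\ell)$ be independent uniform permutations of $[\kappa]$. They act on frames by $(\xi P)^i=\xi_i\circ P^i$. The mask is
$$M=\bigcup_{j\le N}(\xi P'_j)[Z].$$
For any frame $P$,
$$h_{P[Z]}(Y)=\sum_{i\le\ell}\max_{k\in[m]}Y_{i,P^i(k)} .$$
This gives (G4).

The same formula shows that $\{P:h_{P[Z]}(Y)>h_M(Y)\}$ is a threshold set. It contains none of the frames $\xi P'_j$. The action of $\xi$ preserves threshold sets and their measures, so these frames also satisfy (a). The set therefore has measure less than $1/Q$, and (b) gives (G2).

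For (G3), guess uniformly, so that $g(y)=\ell/\kappa$. For fixed $y$ and $j$, the variable $h_{(\xi P'_j)[Z]}(y)$ is binomial with parameters $\ell$ and $m/\kappa$. The maximal inequality, applied to these $N$ variables after centering and to the constant $0$, gives
$$\mathbb E_M\,(h_M(y)-g(y))_+\le\frac{m-1}{\kappa}\,\ell+\sqrt{\frac\ell2\log(N+1)} .$$
The last term is $o(\ell/\kappa)$, because $\ell=n^3$, $\kappa\le n$ and $N\le n^{O(1)}$. ∎

**Proof of Lemma 10.** Let $\rho_1<\rho_2$ be the two sides of (2), and put $\gamma=(\rho_2-\rho_1)/3$. Take a prime $Q\in[n^2,2n^2]$, $\ell=\lceil\gamma^{-1}\log Q\rceil$, $A=[\kappa]$, and $L$ as in Lemma 11. Every subset of $[\kappa]^\ell$ has polynomial size, so (G4) holds by listing all sets explicitly.

A uniform word of $[2]^\ell$ agrees with a given $r$ in at least $(\frac12+\beta)\ell$ positions with probability $\mu=\exp(-\rho_1\ell+o(\ell))$. So $\lceil\ell/\mu\rceil$ independent words satisfy (G1), except with probability at most $2^\ell\exp(-\ell)<1$. Fix such a set $Z$.

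Let the frames $P_a$ be independent and uniform. Each word $P_a[z]$ is then uniform on $[\kappa]^\ell$. Let $M$ consist of $N=LQ|Z|$ independent uniform words. For large $n$,
$$N\le\exp\big((\rho_1+\gamma+o(1))\ell\big)\le\exp\big((\rho_2-\gamma)\ell\big).$$
With probability $1-o(1)$, both parts of Lemma 11 hold with $s=|Z|$. For any $Y$, the threshold set $\{\omega:\sum_iY_{i,\omega_i}>h_M(Y)\}$ misses $M$. It therefore has measure less than $1/(Q|Z|)$ and meets fewer than $L$ of the sets $W_a$. This is (G2).

For (G3), say that a word $\omega$ *leads on $y$ at time $t\le\ell$* if
$$|\{i\le t:\omega_i=y_i\}|\ge t/\kappa+\delta\ell .$$
By the Chernoff bound in its maximal form, obtained from Doob's inequality, a uniform word ever leads on a fixed $y$ with probability at most $\exp(-\rho_2\ell)$. Let $J=\lceil2\gamma^{-1}\log\kappa\rceil$. The probability that some $y$ has $J$ or more words of $M$ that ever lead is at most
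$$\kappa^\ell\big(N\exp(-\rho_2\ell)\big)^J\le\kappa^{-\ell}.$$
Fix $M$ and the frames so that this does not happen and (G2) holds.

On a sequence $y$, order the leading words by the first time they lead, breaking ties by index. Strategy $0$ always guesses uniformly. For $j\in[J]$, strategy $j$ guesses uniformly until the $j$th leading word appears, and follows that word afterwards.

A word that never leads has agreement less than the gain of strategy $0$ plus $\delta\ell$. If the $j$th leading word first leads at time $t$, its agreement up to time $t$ is less than $t/\kappa+\delta\ell+1$. Its total agreement therefore exceeds the gain of strategy $j$ by at most $\delta\ell+1$. Exponential weights over the $J+1$ strategies has gain $g$ satisfying
$$h_M(y)-g(y)\le\delta\ell+1+\sqrt{(\ell/2)\log(J+1)}=(\delta+o(1))\,\ell$$
for every $y$. This is (G3). ∎
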